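\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\sas}{\mathrm{S}\alpha\mathrm{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Finite sample inference for stationary symmetric stable random fields with known index and arbitrary memory}
\author{Claude}
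\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe one realization, on a box of side $2n+1$, of a stationary symmetric $\alpha$-stable random field on $\Z^d$. The index $\alpha\in(0,2)$ is known, and nothing is assumed about the dependence. We show that, with any prescribed probability less than one, every scale that fits the data well has relative error at most a constant times the $(\alpha/2)$-th power of its goodness-of-fit residual. The constant is large, but it depends only on $\alpha$, $d$ and that probability. This gives confidence intervals that are valid for every field and every sample size, and that shrink to the true scale whenever the field is ergodic. For finite moving averages of effective dimension $p$ their length is of order $n^{-p\alpha/4}$, and this order is optimal. We deduce that, among non-degenerate ergodic fields, testability and estimability are governed by the same topological criteria as for independent samples. For the length of memory, we obtain an upper confidence bound for the extremal index that is valid for all fields and consistent for all ergodic ones.

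\medskip
\noindent\emph{Keywords:} Long range dependence; stationary $\sas$ random field; nonsingular group action; confidence interval; statistical hypothesis testing.

\noindent\emph{MSC:} 60G52; 60G60; 62M40; 62G15; 37A40.
\end{abstract}

\section{Introduction and Preliminaries}

Fix $0<\alpha<2$ and $d\ge1$. A random variable $Y$ is \emph{symmetric $\alpha$-stable} ($\sas$) with scale $\|Y\|$ if $\EE e^{iuY}=\exp(-\|Y\|^\alpha|u|^\alpha)$. A field $\X=\{X(\bt):\bt\in\Z^d\}$ is a stationary $\sas$ random field if its law is shift invariant and all its finite linear combinations are $\sas$. We write $\sigma=\|X(\bz)\|$ and always assume $\sigma>0$. The data are the values of one realization on
\[
\Bx(n)=\{-n,\dots,n\}^d,\qquad N=|\Bx(n)|=(2n+1)^d .
\]

By Rosi\'nski \cite{Ros95,Ros00}, every such field has a representation
\[
\X\stackrel{d}{=}\Big\{\int f_\bt\dd M\Big\}_{\bt\in\Z^d},\qquad
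f_\bt=c_\bt\Big(\frac{\mathrm{d}m\circ\phi_\bt}{\mathrm{d}m}\Big)^{1/\alpha}f\circ\phi_\bt .
\]
Here $M$ is an $\sas$ random measure with control measure $m$, $f\in L^\alpha(m)$, $\{\phi_\bt\}$ is a nonsingular $\Z^d$-action, and $\{c_\bt\}$ is a $\pm1$-valued cocycle. As usual, the supports of the $f_\bt$ are taken to cover the space. The action governs the long run behaviour of the field. For instance, $\X$ is ergodic exactly when the action is null \cite{Sam05,WRS}. The action also determines the length of memory in the sense of Samorodnitsky \cite{Sam04}. Put
\begin{equation}\label{eq:K}
B_n^\alpha=\int\max_{\bt\in\Bx(n)}|f_\bt|^\alpha\dd m,\qquad
K_\X^\alpha=\lim_{n\to\infty}\frac{B_n^\alpha}{(2n+1)^d}.
\end{equation}
These numbers depend only on the law of $\X$, and $(K_\X/\sigma)^\alpha$ is the extremal index of $|\X|$. One has $K_\X=0$ if and only if the action is conservative \cite{Sam04,RS08}. This is the long memory case.

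Bhattacharya and Roy \cite{BR} proposed to do statistics in this model with $f$, $\{\phi_\bt\}$ and $\{c_\bt\}$ all unknown. With $\alpha$ known, they test $K_\X>0$ against $K_\X=0$ by a ratio of two block maxima. Their test attains its level in the limit, separately at each null field. It is consistent against conservative fields whose maxima have a regularly varying order of growth with exponent less than $d/\alpha$.

Any attempt to go further in this model meets a basic obstacle. Averages over $\Bx(n)$ need not converge to their expectations, and the ergodic theorem supplies no rate when they do \cite{Kre}. The error of an estimate depends on the memory of the field, which is itself unknown. This leads to the following question: \emph{can a single realization certify its own accuracy when nothing is known about the underlying action?}

We show that it can. Dependence that is strong enough to distort an estimate of $\sigma$ must, with high probability, also distort the \emph{shape} of the empirical marginal distribution. The second distortion is observable, and Theorem~\ref{thm:main} bounds the first in terms of the second with the best possible exponent. Applied to linear filters of $\X$, the bound gives confidence regions for the whole law. These determine exactly which hypotheses about a non-degenerate ergodic field can be tested and which functionals can be estimated.

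The statistic that we use is classical. Integrated distances between empirical and stable characteristic functions were used for estimation in \cite{PHL} and for testing fit in \cite{MT}. Existing guarantees, however, restrict the dependence. The exact confidence sets of \cite{BDK} concern independent data, and \cite{KY} gives asymptotic theory for parametric time series. The recent scale estimators of \cite{GJ} allow arbitrary dependence, but their error bounds contain an unobserved term, which is then controlled under assumptions on the dependence. We know of no earlier confidence interval that is valid for all stationary $\sas$ fields and shrinks to a point even for i.i.d.\ data.

Topological criteria for testability from independent samples are due to Dembo and Peres \cite{DP}; see \cite{BSGM} for recent versions. They fail for general ergodic processes. Equality of two laws and independence of two processes are closed hypotheses, yet neither can be tested consistently \cite{Rya10,Yao}. Nobel \cite{Nob} gives sufficient conditions in that setting. For finite-valued processes, Ryabko \cite{Rya12} locates the obstruction in the ergodic components of limits of the null hypothesis. Our results show that the obstruction disappears for stable fields of a given index.

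Section~\ref{sec:interval} presents the main inequality, the resulting interval and its optimality. Section~\ref{sec:tests} treats general hypotheses and the length of memory, and gives examples. The longer proofs are in Section~\ref{sec:proofs}.

\section{Proposed Confidence Interval Based on Goodness of Fit}\label{sec:interval}

Let $\psi_n(u)=N^{-1}\sum_{\bt\in\Bx(n)}\cos(uX(\bt))$. The \emph{residual} of a candidate scale $s>0$ is
\[
\Delta_n(s)=\Big(\int_0^\infty\big(\psi_n(u/s)-e^{-u^\alpha}\big)^2e^{-u}\dd u\Big)^{1/2}.
\]
It is continuous in $s$ and at most $2$. It does not use the locations of the observations.

\begin{thm}\label{thm:main}
For each $\beta\in(0,1)$ there is a constant $C_*=C_*(\alpha,d,\beta)$ such that, for every stationary $\sas$ random field on $\Z^d$ and every $n\ge1$,
\[
\PP\Big(\min\{1,|\log(s/\sigma)|\}\le C_*\,\Delta_n(s)^{\alpha/2}\ \text{ for all }s>0\Big)\ge1-\beta .
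\]
\end{thm}

The bound is simultaneous in $s$, so it applies to any estimator of $\sigma$. Put $r_n(s)=C_*\Delta_n(s)^{\alpha/2}$ and define
\[
I_n=I_n(\beta)=\bigcap_{s:\ r_n(s)<1}\big[se^{-r_n(s)},\,se^{r_n(s)}\big],
\]
with $I_n=(0,\infty)$ if no $s$ qualifies. By continuity it suffices to intersect over rational $s$. We measure intervals on the logarithmic scale, $|I|=\sup_{s,s'\in I}\log(s/s')$, with $\sup\emptyset=0$. To describe the size of $I_n$, let
\[
\varrho(\bt)=\max_{\pm}\big|2-\sigma^{-\alpha}\|X(\bz)\pm X(\bt)\|^\alpha\big|,\qquad
\gamma_n=N^{-2}\sum_{\bs,\bt\in\Bx(n)}\varrho(\bs-\bt).
\]

\begin{cor}\label{cor:interval}
Let $\X$ be a stationary $\sas$ random field.
\begin{enumerate}
\item[(a)] For every $n$, $\PP(\sigma\in I_n)\ge1-\beta$.
\item[(b)] If $\X$ is ergodic, then $\sup_{s\in I_n}|\log(s/\sigma)|\to0$ almost surely.
\item[(c)] If $\gamma_n\to0$, then $\sup_{s\in I_n}|\log(s/\sigma)|=O_\PP(\gamma_n^{\alpha/4})$.
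\end{enumerate}
\end{cor}

\begin{proof}
Part (a) restates Theorem~\ref{thm:main}. The supremum in (b) and (c) is at most $r_n(\sigma)$ whenever $r_n(\sigma)<1$. If $\X$ is ergodic, then $\psi_n(u/\sigma)\to e^{-u^\alpha}$ almost surely for each $u$. Fubini's theorem and dominated convergence give $\Delta_n(\sigma)\to0$ almost surely, which proves (b). For (c), take $\sigma=1$. Then
\[
\operatorname{Cov}\big(\cos uX(\bz),\cos uX(\bt)\big)
=\tfrac12\sum_\pm\big(e^{-u^\alpha\|X(\bz)\pm X(\bt)\|^\alpha}-e^{-2u^\alpha}\big),
\]
which is at most $u^\alpha\varrho(\bt)$ in absolute value. Hence $\EE\Delta_n(\sigma)^2\le\Gamma(1+\alpha)\gamma_n$.
\end{proof}

For i.i.d.\ data this gives length $N^{-\alpha/4}$, although $\sigma$ can then be estimated at the rate $N^{-1/2}$. The loss is unavoidable, under both short and long memory. Let $1\le p\le d$, let $\pi:\Z^d\to\Z^p$ be a surjective homomorphism, and let $g:\Z^p\to\R$ be nonzero with finite support. With i.i.d.\ $\sas$ variables $\xi_z$ of scale one, consider the finite moving average
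\begin{equation}\label{eq:MA}
X(\bt)=\sum_{z\in\Z^p}g(z-\pi\bt)\,\xi_z .
\end{equation}
Its effective dimension in the sense of \cite{RS08} is $p$. The action is dissipative if $p=d$ and conservative if $p<d$. The second and third numerical experiments of \cite{BR} are of this form, with $d=3$ and $p=1$.

\begin{thm}\label{thm:optimal}
Let $\X$ be given by \eqref{eq:MA} and let $0<\beta<1/2$. Then $|I_n|=O_\PP(n^{-p\alpha/4})$. Conversely, let $I_n'$ be any intervals that cover the scale with probability at least $1-\beta$ under every ergodic stationary $\sas$ field. Then for each $\epsilon>0$ there is $c>0$ such that, under \eqref{eq:MA},
\[
\PP\big(|I_n'|\ge c\,n^{-p\alpha/4}\big)\ge1-2\beta-\epsilon\qquad\text{for all }n\ge1 .
\]
In particular, the exponent $\alpha/2$ in Theorem~\ref{thm:main} cannot be increased.
\end{thm}

\begin{remark}
The exponent has a simple source. An independent sub-Gaussian component of scale $\delta^{1/\alpha}$ adds $\delta$ to $\sigma^\alpha$. In a typical realization it appears as Gaussian noise with variance of order $\delta^{2/\alpha}$. Theorem~\ref{thm:main} says that no kind of dependence hides better than this.
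\end{remark}

\begin{remark}
The index must be known. Let $\alpha<\gamma<2$, let $\mathbf Y$ be an i.i.d.\ symmetric $\gamma$-stable field of scale one, and let $A>0$ be independent of it with $\EE e^{-tA}=e^{-t^{\alpha/\gamma}}$. Then $A^{1/\gamma}\mathbf Y$ is a stationary $\sas$ field of scale one. Given $A$, it is an i.i.d.\ $\gamma$-stable field of scale $A^{1/\gamma}$. An interval that is valid for both indices therefore contains both $1$ and $A^{1/\gamma}$ with probability at least $1-2\beta$. For $\beta<1/2$ it cannot shrink at all i.i.d.\ $\gamma$-stable fields.
\end{remark}

\begin{remark}
Every step in the proof of Theorem~\ref{thm:main} is effective, but the value of $C_*$ that results is far too large for numerical use. Finding a practical constant remains open.
\end{remark}

\section{Testable Hypotheses and the Length of Memory}\label{sec:tests}

Let $\mathcal S$ be the set of laws of stationary $\sas$ fields on $\Z^d$, with the metrizable topology of convergence of finite-dimensional distributions. Let $\mathcal E\subset\mathcal S$ consist of the ergodic laws. Call a field or a vector \emph{non-degenerate} if no nontrivial finite linear combination of its coordinates vanishes almost surely. Let $\mathcal E_0\subset\mathcal E$ consist of the non-degenerate ergodic laws.

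\begin{prop}\label{prop:region}
For each $\beta\in(0,1)$ there are random sets $R_n(\beta)\subset\mathcal S$, each a measurable function of the data with countably many values, with the following properties.
\begin{enumerate}
\item[(a)] $\PP_Q(Q\in R_n(\beta))\ge1-\beta$ for all $Q\in\mathcal S$ and all $n$.
\item[(b)] If $Q\in\mathcal E$ and $U$ is a neighbourhood of $Q$, then $\PP_Q$-almost surely $R_n(\beta)\subset U$ for all large $n$.
\end{enumerate}
\end{prop}

\begin{proof}
List the finitely supported functions $\Z^d\to\mathbb Q$ as $g_1,g_2,\dots$, with $g_j$ supported in $\Bx(n_j)$. Let $\sigma_j(Q)\ge0$ be the scale of $Y_j(\bt)=\sum_\bs g_j(\bs)X(\bt+\bs)$. The functions $\sigma_j$ generate the topology of $\mathcal S$, because their convergence gives tightness and identifies the limiting characteristic functions on a dense set.

The field $Y_j$ is stationary, is ergodic if $\X$ is, and is observed on $\Bx(n-n_j)$. For each $j\le n$ with $n_j<n$, compute $I_{n-n_j}(2^{-j}\beta)$ from $Y_j$, or take $\{0\}$ if $Y_j(\bz)=0$. If this interval is nonempty, round its finite endpoints outwards to multiples of $1/n$. Let $R_n(\beta)$ be the set of laws whose $\sigma_j$ lie in all these intervals. Both claims follow from Corollary~\ref{cor:interval}.
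\end{proof}

Below, a test is a sequence of measurable $[0,1]$-valued functions of the data. Consistency of an estimator means convergence in probability at each law.

\begin{thm}\label{thm:tests}
\leavevmode
\begin{enumerate}
\item[(a)] Let $H_0\subset\mathcal S$, $H_1\subset\mathcal E_0$ and $0<\beta<1$. There is a test with level at most $\beta$ on $H_0$ for every $n$, and with power tending to one at each point of $H_1$, if and only if $H_1$ is disjoint from the closure of $H_0$.
\item[(b)] Let $H\subset\mathcal E_0$. A functional $\chi:H\to\R$ has a consistent estimator if and only if it is a pointwise limit of continuous functions on $H$.
\item[(c)] Let $H_0,H_1\subset\mathcal E_0$ be disjoint. There is a test whose error probability tends to zero at each point of $H_0\cup H_1$ if and only if both sets are countable unions of relatively closed subsets of $H_0\cup H_1$.
\end{enumerate}
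The three sufficiency statements also hold with $\mathcal E$ in place of $\mathcal E_0$.
\end{thm}

We now return to the length of memory.

\begin{cor}\label{cor:memory}
For each $\beta\in(0,1)$ there are statistics $U_n$ such that $\PP(K_\X/\sigma\le U_n)\ge1-\beta$ for every stationary $\sas$ field and every $n$, and $U_n\to K_\X/\sigma$ in probability for every ergodic one.
\end{cor}

\begin{proof}
The number $B_k^\alpha$ is the integral of $\max_\bt|y_\bt|^\alpha$ against the symmetric spectral measure of $(X(\bt))_{\bt\in\Bx(k)}$. That measure is unique \cite[Section 2.4]{ST}, and its mass is at most a constant times $\sigma^\alpha$. It therefore depends continuously on the law, and so does $B_k$. Covering $\Bx(n)$ by translates of $\Bx(k)$ gives $B_n^\alpha\le\lceil(2n+1)/(2k+1)\rceil^dB_k^\alpha$. Thus the limit in \eqref{eq:K} is also an infimum.

It follows that $K_\X/\sigma$ is upper semicontinuous and is a pointwise limit of continuous functions. Theorem~\ref{thm:tests}(b) gives an estimator that is consistent on $\mathcal E$. Let $U_n$ be the larger of this estimator and the supremum of $K_\X/\sigma$ over $R_n(\beta)$, and apply Proposition~\ref{prop:region}.
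\end{proof}

For $\delta>0$, reject the short memory hypothesis $K_\X\ge\delta\sigma$ when $U_n<\delta$. This test has level at most $\beta$ at every sample size, and it is consistent against every ergodic field with $K_\X<\delta\sigma$. The margin $\delta$ is needed. Adding a small independent i.i.d.\ field shows that the null hypothesis $K_\X>0$ of \cite{BR} is dense in $\mathcal S$. By Theorem~\ref{thm:tests}(a), a test of that hypothesis with finite sample level is consistent at no point of $\mathcal E_0$.

\begin{example}
Take $d=1$. Let $m$ be the shift invariant infinite measure on two-sided paths of the lazy simple random walk on $\Z^2$, and let $f_t$ be the indicator that the path is at the origin at time $t$. The resulting process is mixing and its action is conservative \cite{RS96}. Here $B_n^\alpha$ is the expected range of the walk, which has order $n/\log n$. The maxima thus grow too fast for the consistency theorem of \cite{BR} to apply. Corollary~\ref{cor:memory} gives $U_n\to0$ in probability. Also $\varrho(t)$ is twice the return probability at time $|t|$, so $|I_n|=O_\PP((n^{-1}\log n)^{\alpha/4})$.
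\end{example}

\begin{example}
Consider the sub-Gaussian field $X(\bt)=(2A)^{1/2}G_\bt$, where the $G_\bt$ are i.i.d.\ standard normal and $A$ is an independent positive $(\alpha/2)$-stable variable. It is not ergodic, and its scale cannot be estimated consistently. The data reveal this: $\psi_n(u)\to e^{-Au^2}$, which is not an $\alpha$-stable characteristic function at any scale. Our procedures remain valid here, but we claim no consistency for them. The test of \cite{BR} is consistent against this particular field.
\end{example}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:optimal} and \ref{thm:tests}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We write the field as a sum of Poisson points and define a deterministic number $w$, the typical size of the fluctuation that these points cause in $\psi_n$. We then show that, with high probability, the error of $\psi_n$ is $O(w^{\alpha/2})$ and every residual is at least a constant times $w$. The second statement is the main work.

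By scaling we may assume $\sigma=1$. It suffices to take $\beta<1/2$ and to prove the theorem with failure probability $18\beta$. Positive constants $c,C,c_0,c_1$ depend only on $\alpha$ and $d$, while $c_\beta,C_\beta$ may also depend on $\beta$. Unnumbered constants may change from line to line. None depends on $n$ or on the field.

\subsubsection*{Step 1. Scales far from the truth}

Fix $n$, put $\Lambda=\Bx(n)$, and write $\av{\cdot}$ for the average over $\bt\in\Lambda$. The function
\[
H(s)=\int_0^\infty\psi_n(u/s)e^{-u}\dd u=\av{(1+X(\bt)^2/s^2)^{-1}}
\]
is nondecreasing with values in $[0,1]$. Its mean depends only on $s$ and $\alpha$, and tends to $0$ and $1$ as $s\to0$ and $s\to\infty$. By the Cauchy--Schwarz inequality, $\Delta_n(s)\ge|H(s)-\int_0^\infty e^{-u^\alpha-u}\dd u|$, and the last integral lies in $(0,1)$. Markov's inequality gives $D=D(\alpha,\beta)\ge1$ such that
\begin{equation}\label{eq:far}
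\PP\big(\Delta_n(s)\ge c\ \text{ whenever }s^\alpha\notin[1/D,D]\big)\ge1-2\beta .
\end{equation}
We fix this $D$. We shall often use the bounds
\begin{equation}\label{eq:mvt}
e^{-D}\lambda|v-v'|\le|e^{-\lambda v}-e^{-\lambda v'}|\le\lambda|v-v'|,\qquad v,v'\in[0,D],\quad 0<\lambda\le1 .
\end{equation}

\subsubsection*{Step 2. Estimates on the L\'evy measure}

Let $\nu$ be the L\'evy measure of $(X(\bt))_{\bt\in\Bx(3n+1)}$. It is symmetric, and
\[
\EE e^{i\theta\cdot X}=\exp\Big(-\int(1-\cos\theta\cdot y)\,\nu(\mathrm dy)\Big).
\]
In particular $\int(1-\cos y_\bt)\dd\nu=1$. For measurable $G\ge0$ and $r>0$, stability gives
\begin{equation}\label{eq:hom}
\int G(ry)\,\nu(\mathrm dy)=r^\alpha\int G\dd\nu .
\end{equation}
If $G(0)=0$, then by stationarity $\int G\dd\nu$ is unchanged when the coordinates on which $G$ depends are shifted within $\Bx(3n+1)$.

Put $q(z)=\min\{|z|,1\}$ and
\[
a(y)=\av{q(y_\bt)^2},\qquad b(y)=\av{1-\cos y_\bt}.
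\]
Then $a\le1$, $b\le2a$ and $\int a\dd\nu\le C$. Also $a(ry)\le r^2a(y)$ for $r\ge1$. For $x>0$ define
\[
\Psi(x)=\nu(a>x),\qquad\Phi(x)=\int\min\{1,a^2/x^2\}\dd\nu,\qquad S(x)=x\Phi(x).
\]
For $r\ge1$ we have
\begin{equation}\label{eq:basic}
\Psi\le\Phi,\qquad\int_{a\le x}a^2\dd\nu\le x^2\Phi(x),\qquad\Phi(x/r)\le r^2\Phi(x),\qquad\Psi(rx)\le r^{-\alpha/2}\Psi(x).
\end{equation}
The last inequality follows from \eqref{eq:hom}, since $a(\sqrt r\,y)>rx$ implies $a(y)>x$.

The function $\Phi$ is continuous and nonincreasing, with $\Phi(x)\le C/x$ and $\Phi(0+)=\nu(a>0)=\infty$. We can therefore fix $w>0$ with
\[
\Phi(w)=\beta ,
\]
and then $w\le C/\beta$. Let $\omega(x)=x\Phi(x)+x\Phi(x)^{1/2}$. For $x\le w$ we have $\Phi(x)\ge\beta$, so
\begin{equation}\label{eq:omega}
\omega(x)\le2\beta^{-1/2}S(x),\qquad x\le w .
\end{equation}

\begin{lem}\label{lem:b}
For all $x>0$, $\int\min\{1,b^2/x^2\}\dd\nu\ge c_0\Phi(x)$.
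\end{lem}

\begin{proof}
There is an absolute $c\in(0,1)$ with $\int_1^2(1-\cos rz)\dd r\ge c\,q(z)^2$ for all real $z$. Hence $\int_1^2b(ry)\dd r\ge c\,a(y)$, while $b(ry)\le8a(y)$ for $r\in[1,2]$. So $b(ry)\ge c\,a(y)/2$ on a set of $r\in[1,2]$ of measure at least $c/16$. Integrate $\min\{1,b(ry)^2/x^2\}$ over $r\in[1,2]$ and $y$, and use \eqref{eq:hom}.
\end{proof}

Given a truncation level $x>0$, define for $\bs,\bt\in\Lambda$
\begin{gather*}
e_\bt(y)=(e^{iy_\bt}-1)\one_{\{a(y)\le x\}},\qquad\tau(\bs,\bt)=\int e_\bs\overline{e_\bt}\dd\nu,\\
h_\bt=\int_{a\le x}(1-\cos y_\bt)\dd\nu,\qquad\bar h(x)=\av{h_\bt}.
\end{gather*}
Then $0\le h_\bt\le1$. The kernel $\tau$ is real by symmetry of $\nu$, and $|\tau|\le2$. For a kernel $T$ on $\Lambda\times\Lambda$ write $\|T\|_2^2=N^{-2}\sum_{\bs,\bt}|T(\bs,\bt)|^2$.

\begin{lem}\label{lem:cov}
For all $x>0$, $\|\tau\|_2\le C\omega(x)$ and $\av{|h_\bt-\bar h(x)|}\le C\omega(x)$.
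\end{lem}

\begin{proof}
Let $T_x(\bs,\bt)=\int_{a\le x}q(y_\bs)q(y_\bt)\dd\nu$. This is finite, and $|\tau|\le4T_x$. Split the integral according to whether $\max\{|y_\bs|,|y_\bt|\}>1/2$.

That set has $\nu$-measure at most $C$. By Cauchy--Schwarz, the square of its contribution is at most $C\int_{a\le x}q(y_\bs)^2q(y_\bt)^2\dd\nu$. The average of this over $\bs$ and $\bt$ is at most $Cx^2\Phi(x)$.

Off that set, $q(y_\bs)q(y_\bt)=q(2y_\bs)q(2y_\bt)/4$. Since $a(2y)\le4a(y)$, \eqref{eq:hom} bounds the remaining contribution by $2^{\alpha-2}T_{4x}(\bs,\bt)$. The kernel $q(y_\bs)q(y_\bt)$ has norm $a(y)$, so $\|T_{4x}-T_x\|_2\le4x\Psi(x)$. Altogether
\[
\|T_x\|_2\le Cx\Phi(x)^{1/2}+2^{\alpha-2}\big(\|T_x\|_2+4x\Psi(x)\big).
\]
As $\alpha<2$, the first claim follows.

For the second claim, put $a_\bt(y)=N^{-1}\sum_{\bs\in\bt+\Bx(2n)}q(y_\bs)^2$ for $\bt\in\Lambda$. By stationarity,
\[
h^*=\int_{a_\bt\le x}(1-\cos y_\bt)\dd\nu
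\]
does not depend on $\bt$. We have $a\le a_\bt\le a^+$, where $a^+=N^{-1}\sum_{\bs\in\Bx(3n+1)}q(y_\bs)^2$ is a sum of $3^d$ shifts of $a$. Hence
\[
0\le h_\bt-h^*\le\int_{a\le x<a^+}(1-\cos y_\bt)\dd\nu .
\]
Averaging over $\bt$ and using $b\le2a$ gives
\[
\av{h_\bt-h^*}\le2x\,\nu(a^+>x)\le2\cdot3^dx\,\Psi(x/3^d)\le Cx\Phi(x).
\]
Finally, $\av{|h_\bt-\bar h(x)|}\le2\av{h_\bt-h^*}$.
\end{proof}

\subsubsection*{Step 3. The law of $\psi_n$ at one frequency}

For $0<\lambda\le1$ put $F(\lambda)=\psi_n(\lambda^{1/\alpha})$. Let $\Pi$ be a Poisson process with intensity $\lambda\nu$. The vector $(\lambda^{1/\alpha}X(\bt))_{\bt\in\Lambda}$ has the law of $Z'+Z''$. Here $Z''$ is the sum of the finitely many points of $\Pi$ with $a>x$, and $Z'$ is the sum of the points with $a\le x$, taken as a limit over symmetric truncations. The two vectors are independent, and
\[
F(\lambda)\stackrel d=\av{\cos(Z_\bt'+Z_\bt'')},\qquad\PP(Z''\ne0)\le\lambda\Psi(x),\qquad\EE e^{iZ'_\bt}=e^{-\lambda h_\bt}.
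\]
We use this representation only to obtain statements about the law of $F(\lambda)$ for one $\lambda$ at a time. Define
\[
k(y)=\one_{\{a(y)\le x\}}\av{e^{-\lambda h_\bt}(1-\cos y_\bt)},\qquad L=\int k\dd(\Pi-\lambda\nu).
\]

\begin{lem}\label{lem:lin}
For $x>0$, $0<\lambda\le1$ and deterministic $\zeta\in\mathbb C^\Lambda$,
\begin{gather}
\EE\big(\av{\cos Z_\bt'}-e^{-\lambda\bar h(x)}+L\big)^2\le C\lambda^2\omega(x)^2,\qquad\EE L^2\le4\lambda x^2\Phi(x),\label{eq:lin}\\
\EE\Big|\av{\zeta_\bt\big(e^{iZ'_\bt}-e^{-\lambda h_\bt}\big)}\Big|^2\le C\omega(x)\av{|\zeta_\bt|^2}.\label{eq:op}
\end{gather}
\end{lem}

\begin{proof}
We separate the first term of the Poisson chaos expansion; see \cite{LP}. Put $V_\bt=e^{iZ'_\bt+\lambda h_\bt}-1$ and $W_\bt=\int e_\bt\dd(\Pi-\lambda\nu)$. Both are centred. The L\'evy--Khintchine formula gives $\EE V_\bs\overline{V_\bt}=e^{\lambda\tau(\bs,\bt)}-1$. The isometry of compensated Poisson integrals gives $\EE W_\bs\overline{W_\bt}=\lambda\tau(\bs,\bt)$.

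Adding a point $y$ to $\Pi$ changes $V_\bs$ by $(1+V_\bs)e_\bs(y)$, which has mean $e_\bs(y)$. By the Mecke formula,
\[
\EE\Big[V_\bs\int G\dd(\Pi-\lambda\nu)\Big]=\lambda\int e_\bs G\dd\nu
\]
for $G\in L^1(\nu)\cap L^2(\nu)$, and by continuity for all $G\in L^2(\nu)$. Thus $\EE V_\bs\overline{W_\bt}=\lambda\tau(\bs,\bt)$, and
\[
\big|\EE(V_\bs-W_\bs)\overline{(V_\bt-W_\bt)}\big|=\big|e^{\lambda\tau(\bs,\bt)}-1-\lambda\tau(\bs,\bt)\big|\le C\lambda^2\tau(\bs,\bt)^2 .
\]
Consequently the variable
\[
\operatorname{Re}\av{e^{-\lambda h_\bt}(V_\bt-W_\bt)}=\av{\cos Z'_\bt}-\av{e^{-\lambda h_\bt}}+L
\]
has second moment at most $C\lambda^2\|\tau\|_2^2$. Also $|\av{e^{-\lambda h_\bt}}-e^{-\lambda\bar h(x)}|\le\lambda\av{|h_\bt-\bar h(x)|}$. Lemma~\ref{lem:cov} now gives the first bound in \eqref{eq:lin}. The second follows from $0\le k\le2a\one_{\{a\le x\}}$.

The left side of \eqref{eq:op} is at most $CN^{-2}\sum_{\bs,\bt}|\zeta_\bs||\zeta_\bt||\tau(\bs,\bt)|$. By Cauchy--Schwarz this is at most $C\|\tau\|_2\av{|\zeta_\bt|^2}$.
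\end{proof}

Suppose that $x\le w$ and $\beta/2\le\lambda\Phi(x)\le\beta$. Then $\lambda\le1$ and $\PP(Z''\ne0)\le\beta$. Moreover $x(\lambda\Phi(x))^{1/2}\le(2/\beta)^{1/2}\lambda S(x)$. Chebyshev's inequality, \eqref{eq:omega} and \eqref{eq:lin} yield
\begin{equation}\label{eq:conc}
\PP\big(|F(\lambda)-e^{-\lambda\bar h(x)}|>C_\beta\lambda S(x)\big)\le2\beta .
\end{equation}
This applies in particular when $x=w$ and $\lambda\in[1/2,1]$. Since $a\le1$, the last inequality in \eqref{eq:basic} gives
\[
0\le1-\bar h(w)=\int_{a>w}b\dd\nu\le2w\Psi(w)+2\int_0^1(w/z)^{\alpha/2}\dd z\le C_\beta w^{\alpha/2}.
\]
Here we used $w\le C/\beta$. We obtain the error bound
\begin{equation}\label{eq:error}
\PP\big(|F(\mu)-e^{-\mu}|>C_\beta w^{\alpha/2}\big)\le2\beta,\qquad\tfrac12\le\mu\le1 .
\end{equation}

The next lemma shows that the large points are unlikely to cancel one another.

\begin{lem}\label{lem:big}
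If $\ell\ge x$ and $\lambda\Psi(\ell)\ge\log(1/\beta)$, then $\PP(b(Z'')\le c\beta^2\ell)\le2\beta$.
\end{lem}

\begin{proof}
With probability at least $1-\beta$, $\Pi$ has a point in $\{a>\ell\}$. Given their number, such points are i.i.d.\ with law $\nu(\cdot\mid a>\ell)$ and are independent of the other points. It is therefore enough to show that $\PP(b(z+y)\le c\beta^2\ell)\le\beta$ for every fixed vector $z$, when $y$ has this law.

The map $r\mapsto a(ry)$ is continuous and nondecreasing on $[0,\infty)$ and vanishes at $0$. Let $R(y)=\sup\{r>0:a(y/r)>\ell\}$. Then $R$ is homogeneous of degree one and $\{a>\ell\}=\{R>1\}$. On this set $\tilde y=y/R$ satisfies $a(\tilde y)=\ell$. By \eqref{eq:hom}, under the conditional law $R$ is independent of $\tilde y$ and has density $\alpha r^{-1-\alpha}$ on $(1,\infty)$.

Fix $\tilde y$, a site $\bt$ with $\tilde y_\bt\ne0$, and $\delta\in(0,1)$. Consider the event
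\[
E_\bt=\{1-\cos(z_\bt+R\tilde y_\bt)\le\delta\,q(\tilde y_\bt)^2\}.
\]
It confines $R$ to a set of period $2\pi/|\tilde y_\bt|$ whose measure in each period is at most $C\sqrt\delta\,q(\tilde y_\bt)/|\tilde y_\bt|$. The density of $R$ is decreasing and bounded by $\alpha$, so
\[
\PP(E_\bt\mid\tilde y)\le C\sqrt\delta\,\frac{q(\tilde y_\bt)}{|\tilde y_\bt|}\Big(\alpha+\frac{|\tilde y_\bt|}{2\pi}\Big)\le C\sqrt\delta .
\]
If $b(z+R\tilde y)\le\delta\ell/2$, then $\av{q(\tilde y_\bt)^2\one_{E_\bt}}\ge\ell/2$. By Markov's inequality this has probability at most $2C\sqrt\delta$. Take $\delta$ to be a small multiple of $\beta^2$.
\end{proof}

\subsubsection*{Step 4. No scale fits at two frequencies}

\begin{prop}\label{prop:key}
There is $c_*=c_*(\alpha,d,\beta)>0$ with the following property. For every field and every $n$ there is a deterministic $\rho\in[2c_*,1]$ such that, for all $\mu\in[1/2,1]$ and $\lambda=\rho\mu$, the event
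\[
\mathcal A_\mu=\Big\{\text{there is }v\in[0,D]\text{ with }|F(\mu)-e^{-\mu v}|\le c_*w\text{ and }|F(\lambda)-e^{-\lambda v}|\le c_*w\Big\}
\]
has probability at most $6\beta$.
\end{prop}

\begin{proof}
We choose constants $M_0,M_1,M_2\ge1$ and then $\kappa\in(0,1)$, in this order. They depend only on $\alpha,d,\beta$. Put
\[
\epsilon=\frac{M_2}{\log(1/\kappa)},\qquad\rho_0=\min\Big\{\frac{\kappa}{M_0},\frac{\beta\kappa}{4M_1}\Big\},\qquad c_*=\frac{\epsilon\rho_0}{2}.
\]
We take $\kappa$ small enough that $\epsilon\le1$. In each case below $\rho\in[\rho_0,1]$, so $c_*\le\epsilon\lambda$. Constants written $c_\beta,C_\beta$ will not depend on $\kappa$.

Let $J=\int_{\kappa w}^w\Phi(x)\dd x$. There are three cases.
\begin{enumerate}
\item[1.] $S(x)\ge M_1w$ for some $x\in[\kappa w,w]$.
\item[2.] $S<M_1w$ on $[\kappa w,w]$ and $J\ge M_2w$.
\item[3.] $S<M_1w$ on $[\kappa w,w]$ and $J<M_2w$.
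\end{enumerate}
The first two are quantitative relatives of Rogozin's theorem on the small time behaviour of L\'evy processes of unbounded variation \cite{Rog}. In the third, a few large points dominate and a linear approximation is not enough.

\medskip
\noindent\emph{A reduction for Cases 1 and 2.}
Truncate at the level $w$. By \eqref{eq:conc}, outside an event of probability $2\beta$ we have $|F(\mu)-e^{-\mu\bar h(w)}|\le C_\beta w$. On $\mathcal A_\mu$, \eqref{eq:mvt} then gives $|v-\bar h(w)|\le C_\beta w$. Since $c_*\le\lambda$, it follows that
\[
|F(\lambda)-e^{-\lambda\bar h(w)}|\le C_\beta\lambda w .
\]
Now use the Poisson representation of $F(\lambda)$. We have $\PP(Z''\ne0)\le\beta$. So by \eqref{eq:lin}, $|F(\lambda)-e^{-\lambda\bar h(w)}+L|\le C_\beta\lambda w$ outside an event of probability $2\beta$. We can therefore fix $M_0$ such that
\begin{equation}\label{eq:reduction}
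\PP(\mathcal A_\mu)\le4\beta+\PP(|L|\le M_0\lambda w).
\end{equation}
The variable $L$ is infinitely divisible, and its L\'evy measure is the image of $\lambda\nu$ under $k$. Put $\Phi_k(x)=\int\min\{1,k^2/x^2\}\dd\nu$. On $\{a\le w\}$ we have $b/e\le k\le2a$, and $\Psi(w)\le1$. Lemma~\ref{lem:b} gives, with $c_1=c_0/e^2$,
\begin{equation}\label{eq:phik}
c_1\Phi(x)-1\le\Phi_k(x)\le4\Phi(x),\qquad x>0 .
\end{equation}

\medskip
\noindent\emph{Case 1.}
Take $x$ as in the description of this case, and let $\rho=x/(M_0w)$. Then $M_0\lambda w\le x$ and $\lambda\Phi_k(x)\ge c_1M_1/(2M_0)-1$. We use the classical bound on concentration functions \cite[Chapter III]{Pet}: an infinitely divisible variable $Y$ with L\'evy measure $\nu_Y$ satisfies
\[
\sup_z\PP(|Y-z|\le x)\le C\Big(\int\min\{1,u^2/x^2\}\,\nu_Y(\mathrm du)\Big)^{-1/2}
\]
with an absolute constant. It gives $\PP(|L|\le M_0\lambda w)\le C(\lambda\Phi_k(x))^{-1/2}$. Fix $M_1$ so large that this is at most $\beta$. Then \eqref{eq:reduction} gives $\PP(\mathcal A_\mu)\le5\beta$.

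\medskip
\noindent\emph{Case 2.}
Take $x=\kappa w$ and $\rho=\beta/(4\Phi(x))$. Since $\beta\le\Phi(x)\le M_1/\kappa$, we have $\rho\in[\rho_0,1]$. By \eqref{eq:phik}, $\lambda\Phi_k(x)\le\beta$. Thus $\Pi$ has a point with $k>x$ with probability at most $\beta$, and $\int_{k\le x}k\dd(\Pi-\lambda\nu)$ has variance at most $\beta x^2$. Outside an event of probability $2\beta$, therefore,
\begin{equation}\label{eq:drift}
\frac L\lambda\le\frac x\lambda-\int_{k>x}k\dd\nu .
\end{equation}
The integral $\int_x^\infty\min\{1,k^2/z^2\}\dd z$ equals $k^2/x$ if $k\le x$, and $2k-x$ otherwise. Integrating with respect to $\nu$ and using \eqref{eq:phik}, we get
\[
2\int_{k>x}k\dd\nu\ge\int_x^w\Phi_k(z)\dd z-x\Phi_k(x)\ge(c_1M_2-1-4M_1)w .
\]
Also $x/\lambda\le8S(x)/\beta\le8M_1w/\beta$. Fix $M_2$ so large that
\[
\tfrac12(c_1M_2-1-4M_1)-8M_1/\beta>M_0 .
\]
Then \eqref{eq:drift} implies $L<-M_0\lambda w$, and \eqref{eq:reduction} gives $\PP(\mathcal A_\mu)\le6\beta$.

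\medskip
\noindent\emph{Case 3.}
Since $J=\int_{\kappa w}^wS(x)\dd x/x<M_2w$, there is $x\in[\kappa w,w]$ with $S(x)\le\epsilon w$. We now truncate at this $x$. As $\Phi(x)\ge\beta$,
\begin{equation}\label{eq:small}
x\le\epsilon w/\beta,\qquad\omega(x)\le C_\beta\epsilon w .
\end{equation}
Let $\rho=\beta/\Phi(x)$, which lies in $[\rho_0,1]$. By \eqref{eq:conc}, outside an event of probability $2\beta$,
\begin{equation}\label{eq:low}
|F(\lambda)-e^{-\lambda\bar h(x)}|\le C_\beta\lambda\epsilon w .
\end{equation}

We show next that the points with $a>x$ push $F(\mu)$ down by an amount of order $w$. Let $\ell_0=\beta w/(2M_1)$. For small $\kappa$ it lies in $[\kappa w,w]$, so
\[
\beta=\Phi(w)\le w^{-2}\int_{a\le\ell_0}a^2\dd\nu+\Psi(\ell_0)\le\frac{\ell_0S(\ell_0)}{w^2}+\Psi(\ell_0)\le\frac\beta2+\Psi(\ell_0).
\]
Thus $\Psi(\ell_0)\ge\beta/2$. By the last inequality in \eqref{eq:basic}, there is $\ell=c_\beta w$ with $\Psi(\ell)\ge2\log(1/\beta)$. For small $\kappa$, \eqref{eq:small} gives $x\le\ell$. Use the Poisson representation with intensity $\mu\nu$. By Lemma~\ref{lem:big}, $b(Z'')\ge c_\beta w$ outside an event of probability $2\beta$.

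Consider the identity
\begin{align*}
\av{\cos(Z'_\bt+Z''_\bt)}={}&\av{\cos Z'_\bt}-\av{e^{-\mu h_\bt}(1-\cos Z''_\bt)}\\
&+\operatorname{Re}\av{(e^{iZ''_\bt}-1)(e^{iZ'_\bt}-e^{-\mu h_\bt})}.
\end{align*}
By \eqref{eq:lin} and \eqref{eq:small}, the first term is at most $e^{-\mu\bar h(x)}+C_\beta\epsilon w$ outside an event of probability $\beta$. The subtracted term is at least $b(Z'')/e$. For the last term, condition on $Z''$ and apply \eqref{eq:op} with $\zeta_\bt=e^{iZ''_\bt}-1$, so that $\av{|\zeta_\bt|^2}=2b(Z'')$. Outside an event of probability $\beta$, that term is at most
\[
\big(C\omega(x)\,b(Z'')/\beta\big)^{1/2}\le\frac{b(Z'')}{2e}+C_\beta\epsilon w .
\]
Hence, with probability at least $1-4\beta$,
\begin{equation}\label{eq:high}
F(\mu)\le e^{-\mu\bar h(x)}-c_\beta w+C_\beta\epsilon w .
\end{equation}

Suppose that $\mathcal A_\mu$, \eqref{eq:low} and \eqref{eq:high} all hold, and recall that $c_*\le\epsilon\lambda$. By \eqref{eq:mvt}, \eqref{eq:low} gives $|v-\bar h(x)|\le C_\beta\epsilon w$, whereas \eqref{eq:high} gives $|v-\bar h(x)|\ge(c_\beta-C_\beta\epsilon)w$. These constants do not depend on $\kappa$, and $\epsilon\to0$ as $\kappa\to0$. Fix $\kappa$ so small that the two bounds are incompatible and the earlier requirements on $\kappa$ hold. Then $\PP(\mathcal A_\mu)\le6\beta$.
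\end{proof}

\subsubsection*{Step 5. Conclusion}

Let $\mathcal G$ be the random set of $\mu\in[1/2,1]$ for which $\mathcal A_\mu$ fails and $|F(\mu)-e^{-\mu}|\le C_\beta w^{\alpha/2}$, with the constant from \eqref{eq:error}. Each $\mu$ lies outside $\mathcal G$ with probability at most $8\beta$. By Fubini's theorem and Markov's inequality, $\mathcal G$ has Lebesgue measure at least $1/4$ with probability at least $1-16\beta$. We work on this event.

Let $v=s^\alpha\in[1/D,D]$. The substitution $u=s\lambda^{1/\alpha}$ gives
\begin{align*}
\Delta_n(s)^2&\ge c_\beta\int_{c_*}^1\big(F(\lambda)-e^{-\lambda v}\big)^2\dd\lambda\\
&\ge c_\beta\int_{\mathcal G}\Big[\big(F(\mu)-e^{-\mu v}\big)^2+\big(F(\rho\mu)-e^{-\rho\mu v}\big)^2\Big]\dd\mu .
\end{align*}
The last integrand exceeds $c_*^2w^2$, so $w\le C_\beta\Delta_n(s)$. For $\mu\in\mathcal G$, \eqref{eq:mvt} also gives
\[
c_\beta|v-1|\le|F(\mu)-e^{-\mu v}|+C_\beta w^{\alpha/2}.
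\]
Take norms in $L^2(\mathcal G)$ and use $\Delta_n(s)\le2$. This yields
\[
|\log s|\le\frac D\alpha\,|v-1|\le C_\beta\big(\Delta_n(s)+w^{\alpha/2}\big)\le C_\beta\Delta_n(s)^{\alpha/2},
\]
simultaneously for all such $s$. The remaining $s$ are covered by \eqref{eq:far}. The total failure probability is at most $18\beta$. \qed

\subsection{Proof of Theorem \ref{thm:optimal}}

We need the following standard fact here and in the next proof.

\begin{lem}\label{lem:tv}
If $\sas$ vectors converge in law to a non-degenerate $\sas$ vector, then they converge in total variation.
\end{lem}

\begin{proof}
The characteristic exponents are $\alpha$-homogeneous. On the unit sphere they converge uniformly to a strictly positive limit. So the characteristic functions are eventually bounded by $\exp(-c|\theta|^\alpha)$ for some $c>0$. Fourier inversion gives convergence of the densities, and Scheff\'e's lemma applies.
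\end{proof}

In this subsection constants may depend on $g$ and $\pi$. For \eqref{eq:MA}, $\varrho(\bt)$ is bounded and vanishes unless $\pi\bt$ lies in a fixed finite set. There are $O(n^{d-p})$ such $\bt$ in $\Bx(2n)$. So $\gamma_n=O(n^{-p})$, and Corollary~\ref{cor:interval}(c) gives the upper bound.

The lower bound is a two-point argument, as in \cite{Low}. Let $G_z$ be i.i.d.\ standard normal and let $\EE e^{-tA}=e^{-t^{\alpha/2}}$, with $\xi$, $G$ and $A$ independent. The field $\zeta_z=(2A)^{1/2}G_z$ is stationary $\sas$, and $\sum_z\theta_z\zeta_z$ has scale $|\theta|$, the Euclidean norm. Define $\X^\delta$ by \eqref{eq:MA} with $\xi+\delta^{1/\alpha}\zeta$ in place of $\xi$. The $\alpha$-th power of its scale is $\sigma^\alpha+\delta|g|^\alpha$.

The density $\varphi$ of $\xi_0$ is smooth, is comparable to $(1+|x|)^{-1-\alpha}$, and satisfies $|\varphi''|\le C\varphi$. These facts follow from the expansions in \cite[Chapter 2]{Zol}. Hence $|\varphi''(x+y)|\le C(1+|y|)^{1+\alpha}\varphi(x)$, and Taylor's formula gives
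\[
|\EE\varphi(x+\sqrt r\,G_0)-\varphi(x)|\le Cr\varphi(x),\qquad0<r\le1 .
\]
The $\chi^2$ divergence of $\xi_0+\sqrt r\,G_0$ from $\xi_0$ is thus at most $Cr^2$, and the same holds for the Kullback--Leibler divergence. The data depend on at most $Cn^p$ noise variables. Condition on $A$ and apply Pinsker's inequality with $r=2\delta^{2/\alpha}A$. The total variation distance between the data under $\X$ and under $\X^\delta$ is then at most
\[
\EE\min\{1,\,Cn^{p/2}\delta^{2/\alpha}A\}.
\]
For $\delta=c'n^{-p\alpha/4}$ with $c'$ small, this is at most $\epsilon/2$ for all $n$.

To make the second field ergodic, replace $\zeta$ by
\[
\zeta_z^{(l)}=l^{-p/\alpha}\sum_{j\in z+\{1,\dots,l\}^p}(2A_j)^{1/2}G_{j,z},
\]
where the $A_j$ and $G_{j,z}$ are independent copies of $A$ and $G_0$. This is a finitely dependent stationary $\sas$ field. Since $\pi$ is surjective, the resulting field $\X^{\delta,l}$ is ergodic. The characteristic exponent of $\sum_z\theta_z\zeta_z^{(l)}$ is
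\[
l^{-p}\sum_j\Big(\sum_{z:\ j-z\in\{1,\dots,l\}^p}\theta_z^2\Big)^{\alpha/2},
\]
which tends to $|\theta|^\alpha$ as $l\to\infty$. Apply Lemma~\ref{lem:tv} to the finitely many noise variables involved in the data. For $l$ large, the data under $\X^{\delta,l}$ and under $\X$ are within total variation distance $\epsilon$, and the scale $\sigma'$ of $\X^{\delta,l}$ satisfies $(\sigma')^\alpha\ge\sigma^\alpha+\delta|g|^\alpha/2$.

Both fields are ergodic. Under $\X$, the interval $I_n'$ therefore contains both $\sigma$ and $\sigma'$ with probability at least $1-2\beta-\epsilon$. Since $\log(\sigma'/\sigma)\ge cn^{-p\alpha/4}$, the lower bound follows.

If Theorem~\ref{thm:main} held with a larger exponent, the proof of Corollary~\ref{cor:interval} would give valid intervals of length $o_\PP(n^{-p\alpha/4})$. This contradicts the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:tests}}

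Given Proposition~\ref{prop:region}, the argument follows the pattern of the independent case \cite{DP}.

(a) Suppose that $H_1\subset\mathcal E$ is disjoint from the closure of $H_0$. Reject when $R_n(\beta)\cap H_0=\emptyset$. Proposition~\ref{prop:region} gives both the level and the consistency. Conversely, suppose that $Q\in H_1\subset\mathcal E_0$ is a limit of laws in $H_0$. By Lemma~\ref{lem:tv}, a test of level $\beta$ has power at most $\beta$ at $Q$ for every $n$.

(b) Let $\hat\chi_n$ be consistent on $H\subset\mathcal E_0$. By Lemma~\ref{lem:tv}, the functions $Q\mapsto\tan(\EE_Q\arctan\hat\chi_n)$ are continuous on $H$. They converge pointwise to $\chi$.

Conversely, let $H\subset\mathcal E$, and let $\chi_j\to\chi$ pointwise with each $\chi_j$ continuous on $H$. Let $\hat\jmath$ be the largest $j\le n$ such that the oscillation of $\chi_j$ on $R_n(2^{-j})\cap H$ is at most $1/j$. Here the empty set has oscillation zero. Let $\hat\chi_n$ be the infimum of $\chi_{\hat\jmath}$ on $R_n(2^{-\hat\jmath})\cap H$. Put $\hat\chi_n=0$ if that set is empty or no $j$ qualifies. These quantities are measurable because the regions take countably many values.

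Fix $Q\in H$ and $j_0\ge1$. By Proposition~\ref{prop:region}(b) and the continuity of $\chi_{j_0}$, we have $\hat\jmath\ge j_0$ with probability tending to one. For every $n$, with probability at least $1-2^{1-j_0}$, $Q$ lies in $R_n(2^{-j})$ for all $j\ge j_0$. On these two events,
\[
|\hat\chi_n-\chi(Q)|\le\frac1{j_0}+\sup_{j\ge j_0}|\chi_j(Q)-\chi(Q)| .
\]
Letting $n\to\infty$ and then $j_0\to\infty$ proves consistency.

(c) Such a test exists if and only if the indicator of $H_1$ has a consistent estimator on $H=H_0\cup H_1$. By (b), it remains to check when this indicator is a pointwise limit of continuous functions $\chi_j$. If it is, then
\[
H_1=\bigcup_i\bigcap_{j\ge i}\{\chi_j\ge2/3\},\qquad H_0=\bigcup_i\bigcap_{j\ge i}\{\chi_j\le1/3\},
\]
and both are countable unions of closed subsets of $H$. Conversely, write $H_0$ and $H_1$ as increasing unions of closed sets $H_{0,j}$ and $H_{1,j}$. Urysohn's lemma gives continuous functions $\chi_j$ equal to $0$ on $H_{0,j}$ and to $1$ on $H_{1,j}$. They converge pointwise to the indicator of $H_1$. \qed

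\begin{thebibliography}{99}\small

\bibitem{BDK} Beaulieu, M.-C., Dufour, J.-M. and Khalaf, L. (2014). Exact confidence sets and goodness-of-fit methods for stable distributions. \emph{J. Econometrics} \textbf{181}, 3--14.

\bibitem{BR} Bhattacharya, A. and Roy, P. (2018). A large sample test for the length of memory of stationary symmetric stable random fields via nonsingular $\Z^d$-actions. \emph{J. Appl. Probab.} \textbf{55}, 179--195.

\bibitem{BSGM} Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

\bibitem{DP} Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} \textbf{22}, 106--117.

\bibitem{GJ} Gonz\'alez C\'azares, J. and Jaramillo, A. (2026). Robust scale estimation in additive noise via weighted order statistics. arXiv:2608.22165.

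\bibitem{KY} Knight, J. L. and Yu, J. (2002). Empirical characteristic function in time series estimation. \emph{Econometric Theory} \textbf{18}, 691--721.

\bibitem{Kre} Krengel, U. (1978). On the speed of convergence in the ergodic theorem. \emph{Monatsh. Math.} \textbf{86}, 3--6.

\bibitem{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{Low} Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} \textbf{25}, 2547--2554.

\bibitem{MT} Matsui, M. and Takemura, A. (2008). Goodness-of-fit tests for symmetric stable distributions: empirical characteristic function approach. \emph{TEST} \textbf{17}, 546--566.

\bibitem{Nob} Nobel, A. B. (2006). Hypothesis testing for families of ergodic processes. \emph{Bernoulli} \textbf{12}, 251--269.

\bibitem{PHL} Paulson, A. S., Holcomb, E. W. and Leitch, R. A. (1975). The estimation of the parameters of the stable laws. \emph{Biometrika} \textbf{62}, 163--170.

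\bibitem{Pet} Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.

\bibitem{Rog} Rogozin, B. A. (1968). On the local behavior of processes with independent increments. \emph{Theory Probab. Appl.} \textbf{13}, 482--486.

\bibitem{Ros95} Rosi\'nski, J. (1995). On the structure of stationary stable processes. \emph{Ann. Probab.} \textbf{23}, 1163--1187.

\bibitem{Ros00} Rosi\'nski, J. (2000). Decomposition of stationary $\alpha$-stable random fields. \emph{Ann. Probab.} \textbf{28}, 1797--1813.

\bibitem{RS96} Rosi\'nski, J. and Samorodnitsky, G. (1996). Classes of mixing stable processes. \emph{Bernoulli} \textbf{2}, 365--377.

\bibitem{RS08} Roy, P. and Samorodnitsky, G. (2008). Stationary symmetric $\alpha$-stable discrete parameter random fields. \emph{J. Theoret. Probab.} \textbf{21}, 212--233.

\bibitem{Rya10} Ryabko, D. (2010). Discrimination between B-processes is impossible. \emph{J. Theoret. Probab.} \textbf{23}, 565--575.

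\bibitem{Rya12} Ryabko, D. (2012). Testing composite hypotheses about discrete ergodic processes. \emph{TEST} \textbf{21}, 317--329.

\bibitem{Sam04} Samorodnitsky, G. (2004). Extreme value theory, ergodic theory and the boundary between short memory and long memory for stationary stable processes. \emph{Ann. Probab.} \textbf{32}, 1438--1468.

\bibitem{Sam05} Samorodnitsky, G. (2005). Null flows, positive flows and the structure of stationary symmetric stable processes. \emph{Ann. Probab.} \textbf{33}, 1782--1803.

\bibitem{ST} Samorodnitsky, G. and Taqqu, M. S. (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall.

\bibitem{WRS} Wang, Y., Roy, P. and Stoev, S. A. (2013). Ergodic properties of sum- and max-stable stationary random fields via null and positive group actions. \emph{Ann. Probab.} \textbf{41}, 206--228.

\bibitem{Yao} Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.

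\bibitem{Zol} Zolotarev, V. M. (1986). \emph{One-dimensional Stable Distributions}. American Mathematical Society.

\end{thebibliography}
\end{document}
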